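\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RA}{R_{\textnormal{A}}}
\newcommand{\RC}{R_{\textnormal{C}}}
\newcommand{\Rfw}{R^*_{\textnormal{fw}}}
\newcommand{\Rlin}{R^*_{\textnormal{lin}}}
\newcommand{\am}{\alpha_{\max}}
\newcommand{\bs}{\mathbf{s}}

\begin{document}

\title{The Exact Delay of Coded Caching with Parallel User Cooperation for Large Caches and Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $N$ files broadcasts to $K\le N$ users with caches of size $M$, while up to $\am$ disjoint groups of users exchange data in parallel. Chen, Yin, You, Geng and Wu approximated the optimal transmission delay of this network within a factor of $31$. We determine it exactly, over all coded placements and all deliveries, when $K\ge5$, $\am\ge2$, $N\ge K(K+1)$ and $M\ge N/2$. For smaller libraries the same formula holds above an explicit memory threshold. If $K$, $\am$ and $N/K$ tend to infinity and $M/N\to\mu\in(0,1)$, the optimal delay tends to $1-\sqrt\mu$ for $\mu\ge1/4$, and is asymptotically within a factor of $1.06$ of this value for every $\mu$. For placements that encode each file separately, the formula is exact whenever $K\ge5$ and $\am(\lfloor KM/N\rfloor+1)\ge K$. In that range, linear coding across files saves at most $(K+2)/3$ files of memory.
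\end{abstract}

\begin{IEEEkeywords}
Coded caching, user cooperation, coded placement, converse bound
\end{IEEEkeywords}

\section{Introduction}

Storing content at the users during quiet hours relieves a network at peak hours. Maddah-Ali and Niesen \cite{MN} showed that such caches also let one coded broadcast serve many different requests. For their shared link, Yu, Maddah-Ali and Avestimehr \cite{YMA} characterized the optimal rate within a factor of $2.00884$. They also found it exactly when the library is large and each cache holds roughly half of it or more.

Less is known when several links operate at once. Ji, Caire and Molisch \cite{JCM} introduced coded caching for device-to-device networks without a server. For $N\ge K$, their scheme is optimal under uncoded placement and one-shot delivery \cite{Yapar}. Shariatpanahi, Motahari and Khalaj \cite{SMK} studied several servers with reconfigurable sets of receivers, and obtained a constant gap when the number of servers divides $K$. Cao \emph{et al.} \cite{Cao} solved the two-user problem with a shared link and private links. Chen, Yin, You, Geng and Wu \cite{Chen} let the server broadcast while at most $\am$ users multicast to disjoint groups. For integer $t=KM/N$ they achieved the delay
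\begin{equation}\label{eq:RC}
\RC=\min_{1\le\alpha\le\am}\frac{K-t}{1+t+\alpha\min\{\lfloor K/\alpha\rfloor-1,t\}},
\end{equation}
with memory sharing in between, and they bounded its ratio to the optimum by $31$. The extended version \cite{Chen2} has the same delay and gap for centralized placement, and leaves a smaller gap as future work.

This paper closes the gap in the network of \cite{Chen} on a large range of parameters. Our contributions are as follows.
\begin{itemize}
\item We give an achievable delay $\RA\le\RC$. For $K\ge5$ and $\am\ge2$, we prove that it is exactly optimal above an explicit memory threshold, which is at most $N/2$ when $N\ge K(K+1)$. The converse allows caches that are arbitrary functions of the library, nonlinear delivery, and relaying by the users.
\item When $K$, $\am$ and $N/K$ grow and $M/N\to\mu\in(0,1)$, the optimal delay tends to $1-\sqrt\mu$ for $\mu\ge1/4$. For smaller $\mu$, the limiting gap is at most $1.06$.
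\item For file-wise coded placement we determine the optimal delay whenever $K\ge5$ and $\am(\lfloor t\rfloor+1)\ge K$, and within a factor of $1+1/\lfloor t\rfloor$ for all other parameters with $t\ge1$. The same bounds hold for linear placement across files, up to $(K+2)/3$ files of memory.
\end{itemize}

The scheme is a direct combination of the load balancing of \cite{SMK} with the multicasts of \cite{MN,JCM}, so the main work lies in the converse. Its telescoping over a sequence of demands is adapted from \cite[Theorem 4]{YMA}. That bound concerns a signal heard by everybody, whereas our users hear different signals and cannot receive from each other while sending. The new step is Lemma~\ref{lem:public}, which builds a virtual common signal from a suitable portion of every packet. We also avoid the repeated requests used in \cite{YMA}, because the grouping of the users could adapt to them.

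Section~\ref{sec:model} defines the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:scheme} presents the scheme, and Section~\ref{sec:concl} lists what remains open. The lower bounds are proved in the appendices.

\section{System Model and Problem Definition}\label{sec:model}

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The server has independent uniform files $W_1,\dots,W_N$ of $F$ bits each. All lengths and entropies are divided by $F$. Throughout, $2\le K\le N$, $1\le\am\le\lfloor K/2\rfloor$, $0\le M\le N$ and $t\triangleq KM/N$.

In the placement phase, user $k$ stores a function $Z_k$ of the library, of length at most $M$. In the delivery phase, the demands $\mathbf d=(d_1,\dots,d_K)\in[N]^K$ are announced. The server sends all users a function $X_0$ of the library, of length $R_1$.

In parallel, the cooperation network runs through finitely many slots of total length $R_2$. In a slot, at most $\am$ disjoint groups of users are formed. In each group one member, the \emph{sender}, transmits a \emph{packet} to the other members, the \emph{receivers}. The length $|P|$ of a packet $P$ is the length of its slot. Thus $R_2$ is counted as in the scheme of \cite[Section IV]{Chen}. The slots, groups and senders may depend on $\mathbf d$, but not on the file contents. A packet is a function of its sender's cache, of $X_0$, and of the packets that the sender received in earlier slots. In \cite{Chen} it depends on the cache only. Our scheme obeys this stricter rule, so the results hold under either convention.

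User $k$ must decode $W_{d_k}$ from $Z_k$, $X_0$ and the packets it received. The \emph{transmission delay} $R$ is the largest value of $\max\{R_1,R_2\}$ over all demands. The optimal delay $R^*(M)$ is the infimum of the delays attainable with worst-case error probability $P_e\to0$ as $F\to\infty$.

A placement is \emph{file-wise} if $Z_k=(Z_{k,1},\dots,Z_{k,N})$, where $Z_{k,j}$ is an arbitrary function of $W_j$. It is \emph{linear} if the files are vectors over a finite field and every $Z_k$ is a linear function of the whole library. We denote the optimal delays in these classes by $\Rfw$ and $\Rlin$. Both classes contain all uncoded placements, and neither restricts the delivery.

\section{Main Results}\label{sec:results}

A \emph{pattern} is a list of positive integers $(s_1,\dots,s_\alpha)$ with $0\le\alpha\le\am$ and $\sum_j(s_j+1)\le K$. It gives the numbers of receivers of the groups in a slot. A \emph{configuration} $\bs=(s_0;s_1,\dots,s_\alpha)$ consists of a pattern and an integer $0\le s_0\le K-1$. Put
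\begin{equation}\label{eq:config}
G(\bs)\triangleq s_0+1+\sum_{j=1}^\alpha s_j,\qquad
\Phi(\bs)\triangleq\frac{s_0+1}{K-s_0}+\sum_{j=1}^\alpha\frac{s_j}{K-s_j},\qquad
\big(t(\bs),R(\bs)\big)\triangleq\Big(K-\frac{G(\bs)}{\Phi(\bs)},\frac1{\Phi(\bs)}\Big).
\end{equation}
Let $\RA(M)$ be the value at $t=KM/N$ of the lower convex envelope of $(K,0)$ and the points $(t(\bs),R(\bs))$. This function is nonincreasing, and we extend it by zero to $M>N$.

\begin{Theorem}\label{thm:ach}
For $0\le M\le N$, the delay $\RA(M)$ is achievable with uncoded placement, and $\RA(M)\le\RC(M)$.
\end{Theorem}
\begin{proof}
The construction is in Section~\ref{sec:scheme}.
\end{proof}

To describe the range in which this delay is optimal, define
\[
\Gamma(\theta)\triangleq\max_{\bs}\{G(\bs)-\theta\Phi(\bs)\},\qquad
\theta_q\triangleq\frac{q(q+1)}{K+1}\quad(q=0,\dots,K-1),
\]
and let $t_q$ be the smallest $t(\bs)$ among the configurations attaining $\Gamma(\theta_q)$. Also put
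\[
q_0\triangleq\left\lfloor\frac{N-K}{\lceil 2N/(K+1)\rceil-1}\right\rfloor .
\]
Appendix~\ref{app:thms} shows that $t_q\le K-q$ and that
\begin{equation}\label{eq:q0}
\Big\lfloor\frac{K+1}{2}\Big(1-\frac KN\Big)\Big\rfloor\le q_0\le\Big\lfloor\frac K2\Big\rfloor .
\end{equation}
Our main result puts no restriction on the placement or the delivery.

\begin{Theorem}\label{thm:exact}
Let $K\ge5$ and $\am\ge2$. If $t\ge t_{q_0}$, then
\begin{equation}\label{eq:exact}
R^*(M)=\RA(M)=\max_{0\le\theta\le\theta_{q_0}}\frac{K-t-\theta}{\Gamma(\theta)} .
\end{equation}
In particular, \eqref{eq:exact} holds for every $M\ge N/2$ when $N\ge K(K+1)$.

For arbitrary $K$ and $\am$, including $\am=1$, we have $\RA(M)\le(1+1/\lfloor t\rfloor)R^*(M)$ whenever $t\ge K-q_0$.
\end{Theorem}
\begin{proof}
See Appendices~\ref{app:conv} and~\ref{app:thms}.
\end{proof}

Take $N=20$, $K=10$ and $\am=5$, the parameters plotted in \cite{Chen}. Then $q_0=3$, and $\Gamma(\theta_3)$ is attained by $(6;4,4)$ and $(7;4,4)$. Theorem~\ref{thm:exact} therefore gives $R^*$ for all $M\ge380/37\approx10.3$. At $M=12$ the bounds of \cite{Chen} read $1/5\le R^*\le4/15$, and the true value is $R^*=1/4$. With more users the threshold falls well below $N/2$. For $K=100$, $\am=50$ and $N\ge10100$, it is less than $0.31N$. The next theorem treats the limit.

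\begin{Theorem}\label{thm:limit}
Let $K$, $\am$ and $N/K$ tend to infinity, with $M/N\to\mu\in(0,1)$. Then $\RA$, $\Rfw$ and $\Rlin$ tend to $1-\sqrt\mu$, and
\begin{equation}\label{eq:limit}
\liminf R^*\ge
\begin{cases}
1-\sqrt\mu, & 1/4\le\mu<1,\\
3/4-\mu, & 1/8\le\mu\le1/4,\\
1-\sqrt{2\mu}+\mu, & 0<\mu\le1/8.
\end{cases}
\end{equation}
Consequently $R^*\to1-\sqrt\mu$ for $\mu\ge1/4$, and $\limsup\RA/R^*\le1.06$ for every $\mu\in(0,1)$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:thms}.
\end{proof}

The points \eqref{eq:RC} lie on or above the convex curve $(K-t)/(K+t)$. Hence $\liminf\RC\ge(1-\mu)/(1+\mu)>1-\sqrt\mu$, and the scheme of \cite{Chen} is not asymptotically optimal. At $\mu=1/4$ its limiting delay is at least $3/5$, while the optimum is $1/2$. The reason is that many small groups keep almost every user receiving even when their data is stored only a few times. Nearly all of the memory can then be spent on the data sent by the server.

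For file-wise and linear placements, the converse reaches much smaller caches.

\begin{Theorem}\label{thm:classes}
Let $t\ge1$. Put $\gamma=1$ if $K\ge5$ and $\am(\lfloor t\rfloor+1)\ge K$, and $\gamma=1+1/\lfloor t\rfloor$ otherwise. Then
\begin{equation}\label{eq:classes}
\frac1\gamma\RA(M)\le\Rfw(M)\le\RA(M),\qquad
\frac1\gamma\RA\Big(M+\frac{K+2}3\Big)\le\Rlin(M)\le\RA(M).
\end{equation}
If $K\ge6$ is even and $\am=K/2$, then \eqref{eq:classes} holds with $\gamma=1$ for all $0\le M\le N$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:thms}.
\end{proof}

Some hypothesis is needed in Theorem~\ref{thm:exact}, because coding across files can beat $\RA$. For $N=K=2$, let the server deliver one half of each file by the coded-placement scheme of \cite{MN} with memory $1/2$ and rate $1$. Divide the other half between the two caches, and let the users exchange the missing parts. The result is delay $1/2$ at $M=3/4$, whereas $\RA(3/4)=7/12$.

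\section{Proof of Theorem~\ref{thm:ach}}\label{sec:scheme}

Fix a configuration $\bs$ and write $R=R(\bs)$. As in \cite[Theorem 2]{SMK}, each parallel link is given its own part of the files and its own cache redundancy.

In the placement phase, split every file $W_i$ into parts $W_i^0,\dots,W_i^\alpha$ of lengths
\[
x_0=R\,\frac{s_0+1}{K-s_0},\qquad x_j=R\,\frac{s_j}{K-s_j}\quad(j\in[\alpha]).
\]
These lengths sum to one. Split $W_i^j$ evenly into subfiles $W^j_{i,\mathcal T}$, where $\mathcal T\subseteq[K]$ and $|\mathcal T|=s_j$, and store $W^j_{i,\mathcal T}$ at the users in $\mathcal T$. The memory used satisfies
\begin{equation}\label{eq:average}
\frac{KM}N=\sum_{j=0}^\alpha x_js_j=K-\sum_{j=0}^\alpha x_j(K-s_j)=K-R\,G(\bs)=t(\bs).
\end{equation}
In particular $t(\bs)\le\max_{j\ge0}s_j$.

In the delivery phase, the server sends $\oplus_{k\in\mathcal S}W^0_{d_k,\mathcal S\setminus\{k\}}$ for every set $\mathcal S$ of $s_0+1$ users, as in \cite{MN}. This delivers part $0$ in time $x_0(K-s_0)/(s_0+1)=R$.

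The cooperation network uses one slot of length $R/K!$ for each ordering of the users. Cut consecutive groups $\mathcal G_1,\dots,\mathcal G_\alpha$ of sizes $s_1+1,\dots,s_\alpha+1$ from the ordering. Leftover users may be attached to any group and ignore what they hear. The first member of $\mathcal G_j$ sends the XOR, over its receivers $k$, of a fresh piece of $W^j_{d_k,\mathcal G_j\setminus\{k\}}$ of length $R/K!$. The sender has all these pieces, and each receiver has all but its own.

By symmetry, every pair $(k,\mathcal T)$ with $k\notin\mathcal T$ and $|\mathcal T|=s_j$ is served by group $j$ equally often. The total length delivered is $Rs_j=x_j(K-s_j)$, which is the total length missing from part $j$. So every requested subfile is delivered in full. Memory sharing now gives $\RA$.

To compare with \eqref{eq:RC}, let $t\in[K-1]$, and take $s_0=t$ and $\alpha$ groups with $s_j=\min\{\lfloor K/\alpha\rfloor-1,t\}$. Then $t(\bs)\le t$. The segment from $(t(\bs),R(\bs))$ to $(K,0)$ has height $(K-t)/G(\bs)$ at $t$, which is the term for $\alpha$ in \eqref{eq:RC}. The point $(0,K)$ comes from $s_0=0$ and the empty pattern. By convexity, $\RA\le\RC$. \hfill$\square$

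\textbf{Example 1}: Let $N=20$, $K=10$ and $\bs=(7;4,4)$, so that $G(\bs)=16$ and $\Phi(\bs)=4$. Two thirds of every file is stored seven times and one third is stored four times, which gives $t=6$ and $M=12$. The server needs time $\frac23\cdot\frac38=\frac14$. Two groups of five users need time $\frac12\cdot\frac13\cdot\frac64=\frac14$.

\section{Conclusions}\label{sec:concl}

We have determined the optimal delay of coded caching with user cooperation for $K\ge5$, $\am\ge2$ and memory above an explicit threshold. In that range neither coded placement nor relaying helps. The exact delay of unrestricted schemes remains open in general below the threshold, which is close to $N$ when $N$ is close to $K$. For $\am=1$ our bounds leave a factor of up to $1+1/\lfloor t\rfloor$, even for file-wise placement.

\appendices

\section{Converse Proof}\label{app:conv}

For $0\le\theta\le\theta_{K-1}$ and $0\le s\le K-1$, define
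\[
\omega_s\triangleq1-\frac\theta{K-s},\qquad
\beta_\theta\triangleq\max_{0\le r<K}(r+1)\omega_r,\qquad
f_\theta(s)\triangleq\frac s{s+1}\max_{0\le r\le s}(r+1)\omega_r .
\]
For $s\ge1$ we have $(s+1)\omega_s-s\omega_{s-1}=1-\theta/\theta_{K-s}$. Therefore, for $\theta_{q-1}\le\theta\le\theta_q$ and $n=K-q$,
\begin{equation}\label{eq:f}
\beta_\theta=(n+1)\omega_n,\qquad
f_\theta(s)=\begin{cases}s\omega_s,&s\le n,\\ \beta_\theta\, s/(s+1),&s\ge n.\end{cases}
\end{equation}
At $\theta=\theta_q$ we have $\beta_\theta=n(n+1)/(K+1)$, and the maximum is also attained at $r=n-1$.

Fix a scheme with delay at most $R$, and let $\varepsilon=P_e+1/F$. By Fano's inequality, each user's file has entropy at most $\varepsilon$ given its cache and received signals. Let $\lambda_s$ be the expected total length of the packets with exactly $s$ receivers, when $\mathbf d$ is uniform among the vectors with distinct entries. Put
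\[
D(\theta)\triangleq\beta_\theta R+\sum_{s=1}^{K-1}f_\theta(s)\lambda_s .
\]
Finally, let $\kappa_0\triangleq1$, and for $q\in[K-1]$ let
\[
b_q\triangleq1+\Big\lfloor\frac{N-K}q\Big\rfloor,\qquad
\kappa_q\triangleq\max\Big\{1,\frac{2N}{(K+1)b_q}\Big\}.
\]
Note that $\kappa_q=1$ for $q\le q_0$. This appendix proves the following inequality.

\begin{Proposition}\label{prop:key}
For $q=0,\dots,K-1$,
\begin{equation}\label{eq:key}
D(\theta_q)\ge K-\theta_q-t'-2K\varepsilon,
\end{equation}
where one may take $t'=\kappa_qt$ for any placement, $t'=t$ for a file-wise placement, and $t'=\frac KN(M+\frac{K+2}3)$ for a linear placement.
\end{Proposition}

Let $\bar M\le M$ be the average of $H(Z_k)$ over $k$, and let $\iota$ be the average of $I(Z_k;W_j)$ over $k$ and $j$. Since the files are independent, $0\le\iota\le\bar M/N$. For a file-wise placement, $\iota=\bar M/N$.

For $q=0$ we have $D(0)=KR+\sum_ss\lambda_s$. This bounds the expected total length received by the users, which is at least $K(1-\iota-\varepsilon)$. So \eqref{eq:key} holds. From now on $q\in[K-1]$ and $n=K-q$.

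\subsection{A virtual common signal}

It is convenient to work with a polymatroid $h$, that is, a monotone submodular set function with $h(\emptyset)=0$. Initially $h$ is the joint entropy of the variables of the scheme, for all demands together. Commas denote unions, and $h(A|B)=h(A,B)-h(B)$. We say that $B$ \emph{determines} $A$ if $h(A|B)=0$. The chain rule holds in every polymatroid, and conditioning never increases $h$.

Given an element $P$ and a number $c\ge0$, we may adjoin a new element $P'$ by setting
\[
h(A,P')\triangleq\min\{h(A)+c,\ h(A,P)\}
\]
for all old sets $A$. This is the standard principal extension \cite{Lovasz}. The result is again a polymatroid, as one checks by distinguishing which term attains each minimum. All old values are unchanged, $P$ determines $P'$, and
\begin{equation}\label{eq:hash}
h(P'|A)=\min\{c,h(P|A)\}.
\end{equation}
One may think of $P'$ as an ideal hash of $P$ of length $c$.

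Fix a demand $\mathbf d$ and $m\in[n]$. For a packet $P$, list in increasing order the members of its group that lie in $[q+m]$. Let $\nu_m(P)$ be the number of receivers among the first $m$ users of this list, or in the whole list if it is shorter. Define
\[
E_m(\mathbf d)\triangleq mR+\sum_P\nu_m(P)|P|,
\]
where the sum runs over the packets sent for $\mathbf d$.

\begin{Lemma}\label{lem:public}
Let $h$ be a polymatroid extending the entropy function of the scheme. Let $C_1,\dots,C_{q+m}$ be sets such that $C_{k+1}$ determines $C_k$. Then there are a further extension and a set $X$, determined by the library, such that
\begin{equation}\label{eq:public}
m\,h(X)+\sum_{k=1}^{q+m}\big[h(X,W_{d_k}|Z_k,C_k)-h(X|C_k)\big]\le E_m(\mathbf d)+K\varepsilon .
\end{equation}
\end{Lemma}

\begin{proof}
Start with $X=\{X_0\}$ and $Y_k=\emptyset$, and process the packets in order of transmission. For a packet $P$, add to $X$ a new element $P'$ with a parameter $c$ chosen below, and add $P$ to $Y_k$ for each receiver $k$. We follow the quantity
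\[
J=m\,h(X)+\sum_{k=1}^{q+m}\big[h(X,Y_k|Z_k,C_k)-h(X|C_k)\big].
\]
Initially $J\le mR$.

Consider one packet $P$, with sender $j$. Let $g_k=h(P|X,C_k)$ before the update, so that $|P|\ge g_1\ge\dots\ge g_{q+m}$. The term $m\,h(X)$ grows by at most $mc$. By \eqref{eq:hash}, $h(X|C_k)$ grows by $\min\{c,g_k\}$. The growth of $h(X,Y_k|Z_k,C_k)$ is at most $\min\{c,g_k\}$ for a user outside the group, and at most $g_k$ for a receiver. It is zero for the sender, since $(Z_j,X,Y_j)$ determines $P$. Hence $J$ grows by at most
\begin{equation}\label{eq:increment}
mc+\sum_{\text{receivers }k\le q+m}(g_k-c)^+-\min\{c,g_j\},
\end{equation}
where the last term is omitted if $j>q+m$. We choose $c$ as follows.
\begin{itemize}
\item If the group has at most $m$ members in $[q+m]$, take $c=0$. Then \eqref{eq:increment} is at most $\nu_m(P)|P|$.
\item If it has more than $m$ and $j$ is not among the first $m$, take $c=|P|$. Then \eqref{eq:increment} is at most $m|P|=\nu_m(P)|P|$.
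\item If it has more than $m$ and $j$ is among the first $m$, take $c=g_j$. The receivers after $j$ contribute nothing, and at most $m-1$ receivers precede $j$. Then \eqref{eq:increment} is at most $mc+(m-1)(|P|-c)-c=(m-1)|P|=\nu_m(P)|P|$.
\end{itemize}
At the end $J\le E_m(\mathbf d)$ and $h(W_{d_k}|X,Y_k,Z_k)\le\varepsilon$, which gives \eqref{eq:public}.
\end{proof}

\subsection{Averaging over labels}

We will relabel the users and the files by independent uniform permutations, and apply Lemma~\ref{lem:public} in the new labels. The symbol $\E$ refers to this relabeling.

\begin{Lemma}\label{lem:average}
Let $\mathbf d$ be a fixed vector of distinct demands in the new labels. Then $\bar E_m\triangleq\E E_m(\mathbf d)$ does not depend on $\mathbf d$, and
\[
\sum_{m=1}^n\bar E_m=\frac{K+1}2D(\theta_q).
\]
\end{Lemma}

\begin{proof}
Given the user permutation, the demand vector in the original labels is uniform among the vectors with distinct entries. It is therefore independent of the user permutation, and so is the schedule of packets. Consequently, in the new labels the group of a packet with $s$ receivers is a uniform $(s+1)$-subset $\mathcal G$ of $[K]$, and its sender is uniform in $\mathcal G$. With $g(j)=|\mathcal G\cap[j]|$, we obtain
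\[
\bar E_m=mR+\sum_s\lambda_s\,\frac s{s+1}\,\E\min\{m,g(q+m)\}.
\]
The coefficients of $R$ sum to $\binom{n+1}2=\frac{K+1}2\beta_{\theta_q}$. It remains to compute the mean of $\psi=\sum_{j=q+1}^K\min\{j-q,g(j)\}$.

If $s\ge n$, then $g(j)\ge j-q$ for all $j$, so $\psi=\binom{n+1}2$. This agrees with \eqref{eq:f}.

If $s\le n$, put $v(j)=j-g(j)$. Then $\min\{j-q,g(j)\}=g(j)-(q-v(j))^+$, and this equals $j-q$ for $0\le j\le q$. Hence
\[
\psi=\binom{q+1}2+\sum_{j=0}^Kg(j)-\sum_{i=1}^q\xi_i,\qquad \xi_i\triangleq|\{0\le j\le K:v(j)<i\}|.
\]
There are $K-s-1\ge q-1$ users outside $\mathcal G$. The number $\xi_i$ is the $i$th smallest of them, or $K+1$ if $i=K-s$. In both cases $\E\xi_i=i(K+1)/(K-s)$. Since $\E g(j)=(s+1)j/K$, it follows that
\[
\E\psi=\frac{(s+1)(K+1)}2-\binom{q+1}2\frac{s+1}{K-s}=\frac{K+1}2(s+1)\Big(1-\frac{\theta_q}{K-s}\Big),
\]
which again agrees with \eqref{eq:f}.
\end{proof}

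\subsection{Arbitrary and file-wise placement}

Fix a labeling. Let $b=b_q$ and $e=N-qb$, so that $e\ge n$. We use $nb$ demand vectors $\mathbf d^\tau$, arranged in $n$ blocks. Block $i$ consists of the times $(i-1)b<\tau\le ib$, and in it we set $m=n+1-i$ and
\[
d^\tau_k=\begin{cases}
k,&k\le m\quad\text{(waiting users)},\\
e+(k-n-1)b+\tau,&m<k\le m+q\quad\text{(active users)},\\
k-q,&k>m+q.
\end{cases}
\]
The first and third kinds of users request the files $1,\dots,n$, one each. During a block, the active user $k=m+a$ runs through the files $e+(a-1)b+1,\dots,e+ab$. So each $\mathbf d^\tau$ has distinct entries, and each file $p>e$ is requested exactly once in each block.

Apply Lemma~\ref{lem:public} successively for $\tau=1,\dots,nb$, and call the resulting sets $X^\tau$. We write $X^{\le\tau}=(X^1,\dots,X^\tau)$ and $W_{\le p}=(W_1,\dots,W_p)$, and similarly for strict inequalities. At time $\tau$, take $C_k=\emptyset$ for a waiting user, and $C_k=(X^{<\tau},W_{<p})$ for an active user requesting file $p$. These sets increase with $k$, as required.

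There are exactly $m$ waiting users, so their terms $-h(X^\tau)$ cancel the first term of \eqref{eq:public}. What remains is one contribution for each user in $[q+m]$. A waiting user $k$ contributes
\begin{equation}\label{eq:waiting}
h(W_k|Z_k)+h(X^\tau|Z_k,W_k).
\end{equation}
By the chain rule, an active user $k$ requesting file $p$ contributes
\begin{equation}\label{eq:active}
h(W_p|X^{\le\tau},W_{<p})+h(Z_k|X^{\le\tau},W_{\le p})-h(Z_k|X^{<\tau},W_{<p}).
\end{equation}
Let $\Sigma$ be the sum of all contributions over all times. We bound it from below in three parts.

First, user $k\le n$ waits until time $\tau_k=(n+1-k)b$. Since $k\le e$, its terms \eqref{eq:waiting} sum to at least
\begin{align}
&\tau_kh(W_k|Z_k)+h(X^{\le\tau_k}|Z_k,W_{\le e})\nonumber\\
&\qquad=\tau_kh(W_k|Z_k)+h(X^{\le\tau_k}|W_{\le e})+h(Z_k|X^{\le\tau_k},W_{\le e})-h(Z_k|W_{\le e}).\label{eq:part1}
\end{align}

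Second, each user is active at consecutive times and requests consecutive files, so the last two terms of \eqref{eq:active} telescope. Their sum is at least
\begin{equation}\label{eq:part2}
-h(Z_k|X^{\le\tau_k},W_{\le e})\quad\text{if }k\le n,\qquad
-h(Z_k|W_{\le e+(k-n-1)b})\quad\text{if }k>n.
\end{equation}
This also holds for user $1$, who is never active.

Third, the first terms of \eqref{eq:active} in block $i$ sum to at least
\begin{equation}\label{eq:part3}
\sum_{p=e+1}^Nh(W_p|X^{\le ib},W_{<p})\ge qb-h(X^{\le ib}|W_{\le e}).
\end{equation}

The times $\tau_1,\dots,\tau_n$ are exactly the ends of the blocks. When \eqref{eq:part1}--\eqref{eq:part3} are added, all terms containing a signal therefore cancel, and
\[
\Sigma\ge\sum_{k=1}^n\tau_kH(W_k|Z_k)+nqb-\sum_{k=1}^KH\big(Z_k\big|W_{\le e+(k-n-1)^+b}\big).
\]
Now average over the labels. By independence of the files, $\E H(Z_k|W_{\le a})\le\bar M-a\iota$. Using $e=N-qb$ and $\binom{n+1}2+nq+\binom{q+1}2=\binom{K+1}2$, we find
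\begin{align*}
\E\Sigma&\ge b\binom{n+1}2(1-\iota)+nqb-K\bar M+\Big(Ke+b\binom q2\Big)\iota\\
&=b\binom{K+1}2(1-\iota)-b\binom{q+1}2-K(\bar M-N\iota).
\end{align*}
On the other hand, Lemmas~\ref{lem:public} and~\ref{lem:average} give $\E\Sigma\le b\frac{K+1}2D(\theta_q)+nbK\varepsilon$. Thus
\[
D(\theta_q)\ge K-\theta_q-K\iota-\frac{2N}{(K+1)b}\,K\Big(\frac{\bar M}N-\iota\Big)-2K\varepsilon .
\]
Since $0\le\iota\le\bar M/N$, this proves \eqref{eq:key} with $t'=\kappa_qt$. For a file-wise placement $\iota=\bar M/N$, and we may take $t'=t$.

\subsection{Linear placement}

This part sorts the caches into a chain of subspaces by taking sums and intersections. Iterated intersections were used in a similar way for linear regenerating codes by Prakash and Krishnan \cite{PK}.

Let $V$ be the space of linear forms in the library. We identify a subspace with the random values of its forms, and include all subspaces in the ground set of $h$. On subspaces, $h$ is proportional to dimension, and $h(V)=N$. Fix a labeling and take $d_k=k$. Let $B_k=Z_k+W_k$, so that $h(B_k)\le M+1$. Define $U_k^0=V$ for $k\ge0$, $U_0^l=\{0\}$ for $l\ge1$, and
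\[
U_k^l\triangleq U_{k-1}^{l-1}\cap(U_{k-1}^l+B_k)\qquad(k,l\ge1).
\]
By induction, $U_{k-1}^l\subseteq U_k^l\subseteq U_{k-1}^{l-1}$, and $U_k^l=\{0\}$ for $l>k$. The two spaces being intersected have sum $U_{k-1}^{l-1}+B_k$.

Fix $m\in[n]$ and apply Lemma~\ref{lem:public} with $C_k=U_{k-1}^m$. Put $\phi(U)=h(X|U)$. Submodularity of $h$ and the dimension formula give $\phi(U\cap U')+\phi(U+U')\le\phi(U)+\phi(U')$. In particular,
\[
\phi(U_k^l)+\phi(U_{k-1}^{l-1}+B_k)\le\phi(U_{k-1}^{l-1})+\phi(U_{k-1}^l+B_k).
\]
Sum over $l\in[m]$ and use $\phi(V)=0$. The result is
\[
\phi(C_k)-\phi(C_k+B_k)\le\sum_{l=1}^m\big[\phi(U_{k-1}^l)-\phi(U_k^l)\big].
\]
The right sides sum over $k\le q+m$ to at most $m\,h(X)$. Substituting this lower bound on $m\,h(X)$ into \eqref{eq:public} yields
\begin{equation}\label{eq:lin1}
\sum_{k=1}^{q+m}h(W_k|Z_k,U_{k-1}^m)\le E_m(\mathbf d)+K\varepsilon .
\end{equation}

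The space $Z_k+U_{k-1}^m$ depends only on the user labels and on which files are labeled $1,\dots,k-1$. Given these, file $k$ is uniform among the others. Since $\sum_{j\ge k}h(W_j|A)\ge h(V|A)-(k-1)$ for every $A$, we get
\begin{equation}\label{eq:lin2}
\E\,h(W_k|Z_k,U_{k-1}^m)\ge\frac{\E w_k^m-(k-1)}N,\qquad w_k^m\triangleq N-h(U_{k-1}^m+B_k).
\end{equation}

It remains to count dimensions. We have $w_k^0=0$ and, by the dimension formula,
\[
y_{k,l}\triangleq w_k^l-w_k^{l-1}=h(U_{k-1}^{l-1})-h(U_k^l)\ge0 .
\]
This vanishes for $l>k$. The first expression gives $\sum_ly_{k,l}=N-h(B_k)\ge N-M-1$. The second gives $\sum_ly_{l+j,l}\le N$ for every $j\ge0$. In the sum $\sum_{m=1}^n\sum_{k=1}^{q+m}w_k^m$, the coefficient of $y_{k,l}$ is
\[
\big(n+1-\max\{l,k-q\}\big)^+\ge(K+1-k)-\big(q-(k-l)\big)^+ .
\]
That sum is therefore at least $\binom{K+1}2(N-M-1)-\binom{q+1}2N$. Moreover,
\[
\sum_{m=1}^n\sum_{k=1}^{q+m}(k-1)\le\binom{K+1}3=\binom{K+1}2\frac{K-1}3.
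\]
Combining these bounds with \eqref{eq:lin1}, \eqref{eq:lin2} and Lemma~\ref{lem:average} gives
\[
\frac{K+1}2D(\theta_q)+nK\varepsilon\ge\binom{K+1}2\Big(1-\frac{M+(K+2)/3}N\Big)-\binom{q+1}2 .
\]
This completes the proof of Proposition~\ref{prop:key}. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:exact}--\ref{thm:classes}}\label{app:thms}

We first identify the supporting lines of $\RA$. For $0\le\theta<K$ we have $\Gamma(\theta)\ge1-\theta/K>0$. Put $\ell_\theta(t)\triangleq(K-t-\theta)/\Gamma(\theta)$, and note that
\begin{equation}\label{eq:Gamma}
G(\bs)-\theta\Phi(\bs)=(s_0+1)\omega_{s_0}+\sum_{j=1}^\alpha s_j\omega_{s_j},\qquad
s\omega_s-(s-1)\omega_{s-1}=1-\frac{\theta K}{(K-s)(K-s+1)} .
\end{equation}

\begin{Lemma}\label{lem:lines}
For $0\le q\le K-1$ we have $t_q\le K-q$. If $t_q\le t\le K$, then $\RA(M)=\max_{0\le\theta\le\theta_q}\ell_\theta(t)$.
\end{Lemma}

\begin{proof}
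The first claim is trivial for $q=0$. For $q\ge1$ and $\theta=\theta_q$, the increment in \eqref{eq:Gamma} is negative for $s>K-q$, and $s_0=K-q-1$ is optimal. So some maximizing configuration has all entries at most $K-q$, and \eqref{eq:average} applies.

Next, $\ell_\theta(t(\bs))=R(\bs)(G(\bs)-\theta\Phi(\bs))/\Gamma(\theta)\le R(\bs)$, with equality if $\bs$ attains $\Gamma(\theta)$. Also $\ell_\theta(K)\le0$, with equality at $\theta=0$. Hence every $\ell_\theta$ lies on or below the envelope.

Divide $[0,\theta_q]$ into finitely many closed intervals, on each of which a single configuration attains $\Gamma$. List the point $(K,0)$, then the points of these configurations in order, and finally the point that defines $t_q$. Any two consecutive points lie on a common line $\ell_\theta$ with $\theta\le\theta_q$. Every $t\in[t_q,K]$ lies between the abscissas of two consecutive points, and there the envelope equals their common line.
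\end{proof}

Define
\[
\widetilde\Gamma(\theta)\triangleq\beta_\theta+\max_{(s_1,\dots,s_\alpha)}\sum_{j=1}^\alpha f_\theta(s_j),
\]
where the maximum is over all patterns. Every slot has a pattern and the slots have total length at most $R$, so
\begin{equation}\label{eq:upperD}
D(\theta)\le R\,\widetilde\Gamma(\theta).
\end{equation}

\begin{Lemma}\label{lem:match}
Let $q\in[K-1]$, $n=K-q$ and $\theta_{q-1}\le\theta\le\theta_q$. Then $\Gamma(\theta)\le\widetilde\Gamma(\theta)\le(1+1/n)\Gamma(\theta)$. If $K\ge5$ and $\am(n+1)\ge K$, then $\widetilde\Gamma(\theta)=\Gamma(\theta)$.
\end{Lemma}

\begin{proof}
We have $f_\theta(s)\ge s\omega_s$, with equality for $s\le n$. For $s>n$ we have $f_\theta(s)\le\beta_\theta=(1+1/n)\,n\omega_n$, and replacing $s$ by $n$ keeps a pattern valid. This proves the two inequalities. For the last claim, it suffices to find a maximizing pattern for $\widetilde\Gamma$ with all $s_j\le n$. This is automatic for $q=1$, so let $q\ge2$.

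Put $\delta_s=f_\theta(s)-f_\theta(s-1)$. It is given by \eqref{eq:Gamma} for $s\le n$, and equals $\beta_\theta/(s(s+1))$ for $s>n$. The range of $\theta$ implies
\[
\delta_n=1-\frac{\theta K}{q(q+1)}\ge\frac1{K+1}\ge\frac{1-\theta/q}{n+2}=\delta_{n+1}>0 .
\]
So $f_\theta$ is increasing and concave. Take a maximizing pattern with the largest number $\alpha$ of groups. We may assume that it uses all $K$ users and that its entries differ by at most one.

Suppose that some $s_j>n$. Then all entries are at least $n$, so $\alpha(n+1)<K$ and hence $\alpha<\am$. We remove two receivers and let them form a new group, which gains $\delta_1$. It suffices to show that the loss is at most $\delta_1$, since this contradicts the choice of $\alpha$.
\begin{itemize}
\item If $n=1$, the hypothesis forces $K=2\am$, so $K-2\alpha\ge2$. Two receivers can be removed while every group keeps at least one. The loss is at most $2\delta_2=\frac23\delta_1$.
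\item If $n\ge2$, remove both from a group with $s_j>n$. The loss is at most $\delta_n+\delta_{n+1}\le\delta_n+1/(K+1)$. Since $\theta\ge\theta_{q-1}$,
\[
(K+1)(\delta_1-\delta_n)\ge\frac{K(q-1)}{q+1}-\frac{q(q-1)}{K-1}.
\]
The right side is concave in $q\in[2,K-2]$. Its values at the endpoints are $\frac K3-\frac2{K-1}$ and $\frac{2(K-3)}{K-1}$, and both are at least $1$ for $K\ge5$. \qedhere
\end{itemize}
\end{proof}

These lemmas combine as follows. Suppose that \eqref{eq:key} holds at $\theta_0,\dots,\theta_q$ with a common $t'=KM'/N\in[t_q,K]$. By \eqref{eq:f}, $D$ is affine between consecutive points $\theta_r$, so $D(\theta)\ge K-\theta-t'-2K\varepsilon$ on all of $[0,\theta_q]$. Use \eqref{eq:upperD}, choose $\theta$ by Lemma~\ref{lem:lines}, and let $\varepsilon\to0$. Lemma~\ref{lem:match}, applied on the interval containing $\theta$, then shows that every achievable delay in the class under consideration satisfies
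\begin{equation}\label{eq:final}
R\ge\frac{\RA(M')}{1+1/(K-q)},\qquad\text{and}\qquad R\ge\RA(M')\ \text{ if }K\ge5\text{ and }\am(K-q+1)\ge K .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The denominator in the definition of $q_0$ lies between $\frac{2N-K-1}{K+1}$ and $\frac{2N}{K+1}$. Since $\frac{N-K}{2N-K-1}<\frac12$, this proves \eqref{eq:q0}.

For $q\le q_0$ we have $\kappa_q=1$, so \eqref{eq:key} holds for every scheme with $t'=t$. If $\am\ge2$, then $\am(K-q_0+1)\ge K$ by \eqref{eq:q0}. Now \eqref{eq:final} with $q=q_0$, Theorem~\ref{thm:ach} and Lemma~\ref{lem:lines} give \eqref{eq:exact}.

If $N\ge K(K+1)$, then \eqref{eq:q0} gives $q_0=\lfloor K/2\rfloor\ge2$. Let $n=\lceil K/2\rceil$. At $\theta_{q_0}$, the pattern found in the proof of Lemma~\ref{lem:match} uses all users, is balanced, and has all $s_j\le n$. As $n+1<K$, it has at least two groups, so in fact $s_j\le n-1$. Together with $s_0=n-1$ it attains $\Gamma(\theta_{q_0})$. By \eqref{eq:average}, $t_{q_0}\le n-1<K/2$.

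The last assertion is trivial for $t=K$. Otherwise it follows from \eqref{eq:final} with $q=K-\lfloor t\rfloor\le q_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For $0<\sigma<\sqrt\mu$, take $s_0=\lfloor\sigma K\rfloor$ and $\alpha=\min\{\am,\lfloor\sqrt K\rfloor\}$ groups with $s_j=\lfloor K/\alpha\rfloor-1$. Then $G(\bs)/K\to1+\sigma$ and $\Phi(\bs)\to1/(1-\sigma)$. Hence $t(\bs)/K\to\sigma^2<\mu$ and $R(\bs)\to1-\sigma$. It follows that $\limsup\RA\le1-\sqrt\mu$.

For the converse, $f_\theta(s)\le s\omega_0$ gives, with $n=K-q$,
\[
\widetilde\Gamma(\theta_q)\le\frac{n(n+1)}{K+1}+K-\theta_q=2n .
\]
By Proposition~\ref{prop:key} and \eqref{eq:upperD}, every achievable delay is at least $(K-\theta_q-t')/(2n)$. Let $n/K\to\sigma\in(0,1)$, so that $\theta_q/K\to(1-\sigma)^2$. For file-wise or linear placement $t'/K\to\mu$, and the bound tends to $1-\frac\sigma2-\frac\mu{2\sigma}$. This equals $1-\sqrt\mu$ at $\sigma=\sqrt\mu$, which proves the first claim.

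For arbitrary placement, $N/K\to\infty$ implies $\kappa_q\to\max\{1,2(1-\sigma)\}$. Thus
\[
\liminf R^*\ge1-\frac\sigma2-\frac\mu{2\sigma}\max\{1,2(1-\sigma)\}.
\]
The choices $\sigma=\sqrt\mu$, $\sigma=1/2$ and $\sigma=\sqrt{2\mu}$ give the three cases of \eqref{eq:limit}.

Finally, put $x=\sqrt\mu$. The quadratic $1.06(1-\sqrt2x+x^2)-(1-x)$ is positive, because $(1.06\sqrt2-1)^2<0.25<4\cdot1.06\cdot0.06$. The concave function $1.06(\frac34-x^2)-(1-x)$ is positive at $x=1/\sqrt8$ and at $x=1/2$, and hence between them. This gives the factor $1.06$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
The upper bounds follow from Theorem~\ref{thm:ach}. Let $M'=M$ for file-wise placement and $M'=M+(K+2)/3$ for linear placement. The lower bound is trivial if $M'\ge N$. Otherwise take $q=K-\lfloor t\rfloor$. Then $t_q\le\lfloor t\rfloor\le t'$, and \eqref{eq:final} gives \eqref{eq:classes}.

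Now let $K\ge6$ be even and $\am=K/2$. At $\theta_{K-1}$, the choice $s_0=0$ is optimal, and by \eqref{eq:Gamma} the function $s\omega_s$ has its maximum, which is positive, at $s=1$. So $\bs=(0;1,\dots,1)$, with $K/2$ groups, attains $\Gamma(\theta_{K-1})$. If $t'\ge t(\bs)$, apply \eqref{eq:final} with $q=K-1$.

Suppose instead that $t'<t(\bs)$. By \eqref{eq:average}, $t(\bs)=1-x_0=1-R(\bs)/K$. Memory sharing with the point $(0,K)$ gives $\RA(M')\le K(1-t')\le K(1-t)$. In any scheme, $X_0$ and the $K$ caches determine all packets, so
\[
R\ge H(W_{d_1},\dots,W_{d_K}|Z_1,\dots,Z_K)-K\varepsilon .
\]
By Han's inequality \cite[Theorem 17.6.1]{CT}, the average of this entropy over distinct demands is at least
\[
\frac KNH(W_1,\dots,W_N|Z_1,\dots,Z_K)\ge\frac KN(N-KM)=K(1-t).
\]
Hence every achievable delay is at least $\RA(M')$ in this case as well.
\end{proof}

\end{document}
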